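# List-Decodable Mixture Learning with Unknown Scales Under Optimal Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the component means of a mixture in $\mathbb R^d$ when adversarial outliers may outnumber the components, and each component has its own unknown scale $s_i$. The learner knows only a lower bound $w$ on the mixing weights. Earlier algorithms for this problem need a known common bound on the scales, so all their guarantees are governed by the widest component. We prove the following for sub-Gaussian components and every even $t$, with $d^{O(t)}\mathrm{poly}(1/w)$ samples and time.

- A list of at most $3/w$ points estimates each mean within $O(s_i\sqrt t\,\alpha_i^{-1/t})$. Here $\alpha_i$ is the share of component $i$ among itself, the outliers, and the components $j$ within distance $O((s_i+s_j)\sqrt t\,w^{-1/t})$ of it. Under the moment condition that the algorithm uses, the list size, the error and this distance are all optimal up to absolute constants.
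- When a common scale is known, we obtain the list size and error of Dmitriev et al. [DBT+24] with the separation reduced from $w^{-4/t}$ to $w^{-1/t}$.
- For log-concave components and few outliers, we recover exactly the $k$ clusters, with $k$ unknown and arbitrary weights and covariances. For general Gaussians this lowers the pairwise separation from $(s_i+s_j)/\sqrt w$ to $(s_i+s_j)w^{-\gamma}$ in polynomial time, for every $\gamma>0$, and to $(s_i+s_j)\sqrt{\log(1/w)}$ in quasi-polynomial time.

The main tool is a linear program that tests a candidate mean at a proposed scale. We select the surviving candidates in order of accuracy and count them in order of scale. This bounds the list size on every dataset, however many scales are tried.

## 1 Introduction

Data often consist of several groups of very different sizes, together with points that belong to no group. Most robust algorithms for learning mixtures assume that the outlier fraction $\epsilon$ is smaller than the weight $w$ of the smallest group. Once $\epsilon\ge w$, an adversary can plant fake groups, and the best possible output is a short list containing an estimate of every true mean.

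List-decodable mean estimation [CSV17] produces such a list by treating everything outside one component as outliers. Its error therefore grows with the number of components, even if they are far apart. Dmitriev et al. [DBT+24] showed that this loss can be avoided. Suppose that the first $t$ moments of every component are sub-Gaussian with a *known* parameter $s$, and that the means are at least of order $s\sqrt t\,w^{-4/t}$ apart. Then each mean can be estimated as if the other components were absent.

**Motivation: unknown and unequal scales.** A single known $s$ is a serious restriction. Consider two groups of scale $10^{-6}$ at distance $1$ from each other, and a distant third group of scale $10^3$. With $s=10^3$, nothing useful is guaranteed about the first two groups. With $s=10^{-6}$, the third group counts as outliers.

The classical spectral algorithms [KSV05, AM05] instead measure the separation of each pair by its own scales $s_i+s_j$. The best result of this type [DKLP23] needs separation $(s_i+s_j)/\sqrt w$ and $\epsilon\le w/100$. Sum-of-squares algorithms go below $1/\sqrt w$ [HL18, KSS18, DHPT24], but their separation is proportional to $\max_i s_i$. To our knowledge, no polynomial-time algorithm was known at separation $(s_i+s_j)w^{-0.49}$, even for general Gaussians without outliers. We answer the following question affirmatively.

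> *Can every component be efficiently estimated at its own unknown scale, with a list of size $O(1/w)$, while paying only for the outliers and for the components that are close to it?*

**Failure of scale search.** One can run a known-scale algorithm for every guess of $s$. This multiplies the list size by the number of guesses, which is not bounded in terms of $w$. The guesses cannot simply be checked against each other, because many of them may be right. A tight group inside a wide one can be a component surrounded by outliers, or it can be part of the wide component. The list must serve all such readings at once, and each reading demands a different accuracy.

**Summary of contributions.** We give a deterministic algorithm whose output serves every reading of the data, and we show that its guarantee is optimal. We then derive shorter lists when the scale is known, and exact clustering when the components are log-concave.

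### 1.1 Our results

A distribution with mean $\mu$ is *$s$-sub-Gaussian* if $\mathbb E\langle v,X-\mu\rangle^p\le(s\sqrt p)^p$ for all unit $v$ and even $p$. For example, $\mathcal N(\mu,\Sigma)$ is $\|\Sigma\|_{\rm op}^{1/2}$-sub-Gaussian.

**Definition 1.1 (Contaminated mixture).** The input is a multiset $T=S_1\cup\dots\cup S_k\cup O$ of $n$ points in $\mathbb R^d$. The set $S_i$ consists of $w_in\ge wn$ independent draws from an $s_i$-sub-Gaussian distribution $P_i$ with mean $\mu_i$. The set $O$ consists of $\epsilon n$ points, chosen by an adversary who has seen the $S_i$.

For even $t\ge2$ and $q\ge1$, let
$$\varphi_t(q)=\min_{p\in\{2,4,\dots,t\}}\sqrt p\;q^{1/p}.$$
Thus $\varphi_t(q)\le\sqrt t\,q^{1/t}$, and $\varphi_t(q)=O(\sqrt{\log 2q})$ when $t\ge\log q$. Below, $C$ is a sufficiently large absolute constant and $\kappa=10^{-3}$.

**Theorem 1.2 (Unknown scales).** *Let $n\ge3(2d)^t/(w^2\delta)$. Call $j\ne i$ a neighbor of $i$ if $\|\mu_i-\mu_j\|\le C(s_i+s_j)\varphi_t(1/w)$. Given only $T$, $w$ and $t$, Algorithm 1 runs in time $\mathrm{poly}(n,d^t)$ and returns a list $L$ of at most $3/w$ points. With probability at least $1-\delta$, every $i$ satisfies*
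$$\mathrm{dist}(\mu_i,L)\le Cs_i\,\varphi_t(1/\alpha_i),\qquad\text{where}\quad\alpha_i=\frac{w_i}{w_i+\epsilon+\sum_{j\text{ neighbor of }i}w_j}.$$

The theorem makes no separation assumption. In particular, the components far from $i$ need not be far from each other. If $i$ has no neighbors and $t\approx\log(1/w)$, the error is $O\big(s_i\sqrt{\log(2+\epsilon/w_i)}\big)$. For $\epsilon\ge w_i$, this is the optimal error for a single Gaussian of known scale and weight [DKS18].

Theorem 1.2 follows from a guarantee that holds for all datasets (Theorem 3.1). In Section 8 we show that the list size, the error and the separation in that guarantee are optimal up to absolute constants, for every $t$. With unknown scales, a list of size $1/w$ can be necessary even when $k+\epsilon/w=O(1/\sqrt w)$. With a known scale, a shorter list suffices.

**Theorem 1.3 (Known scale).** *Suppose that $s\ge\max_is_i$ is given, that $\|\mu_i-\mu_j\|>Cs\,\varphi_t(1/w)$ for all $i\ne j$, and that $n\ge3(2d)^t/(w^2\delta)$. In time $\mathrm{poly}(n,d^t)$ one can compute a list $L$ such that, with probability at least $1-\delta$,*
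$$|L|\le k+7\epsilon/w\qquad\text{and}\qquad\mathrm{dist}(\mu_i,L)\le Cs\,\varphi_t(1+\epsilon/w_i)\ \text{ for all }i.$$
*Suppose further that $\eta\in(0,\kappa]$ is given, the separation exceeds $Cs\,\varphi_t(1/(\eta w))$, and $n\ge3(2d)^t/(\eta^2w^2\delta)$. Then one can also ensure that every $i$ with $\epsilon\le\kappa w_i$ has error at most $Cs\,\nu_i\varphi_t(1/\nu_i)$, where $\nu_i=\eta+\epsilon/w_i$.*

For log-concave components, this higher accuracy is possible with unknown scales, and the clusters themselves can be recovered.

**Theorem 1.4 (Log-concave components).** *Suppose that the $P_i$ are also log-concave. Let $\eta\in(0,\kappa]$, assume $\|\mu_i-\mu_j\|>C(s_i+s_j)\varphi_t(1/(\eta w))$ for all $i\neq j$, and let $n\ge\mathrm{poly}(d^t,1/(\eta w\delta))$. Given $T,w,t,\eta$ and a bound $\bar\epsilon\ge\epsilon$, one can compute in time $\mathrm{poly}(n,d^t)$ at most $2/w$ pairs $(B,\hat\mu)$ with $B\subseteq T$. With probability at least $1-\delta$, the following hold.*

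1. *For every $i$ with $\bar\epsilon\le\kappa w_i$, some pair satisfies*
$$|B\triangle S_i|\le11\nu_i|S_i|\quad\text{and}\quad\|\hat\mu-\mu_i\|\le Cs_i\,\nu_i\varphi_t(1/\nu_i),\qquad\text{where }\nu_i=\eta+\bar\epsilon/w_i.$$
2. *If $\bar\epsilon\le\kappa w$, there are exactly $k$ pairs, and their sets are disjoint.*

*For $t=2$ the result holds for all log-concave $P_i$, with $s_i^2=\|\mathrm{Cov}(P_i)\|_{\rm op}$.*

Take $\eta$ constant. Then arbitrary Gaussian mixtures can be clustered at separation $O_\gamma((s_i+s_j)w^{-\gamma})$ in time $d^{O(1/\gamma)}\mathrm{poly}(1/w)$. Statistical query algorithms need complexity $d^{\Omega(1/\gamma)}$ at separation $k^\gamma$, even when the components share a covariance $\Sigma\preceq I$ [DKPZ23]. Theorem 1.4 is new also for $t=2$, since the exact clustering result of [DKLP23] for general weights needs log-concave components that are well-conditioned on a high-dimensional subspace.

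### 1.2 Technical overview

We first generate polynomially many candidate means at every plausible scale. A semidefinite program ensures that a set of scale $\sigma$, forming a $1/q$ fraction of its input, has a candidate within $O(\sigma\varphi_t(q))$ of its mean.

Each candidate is then tested by a linear program. The program asks for a weighted subset of the data whose tails around the candidate are consistent with the proposed scale. It checks only polynomially many directions, chiefly those that join two candidates. It ignores deviations smaller than the candidate's own error, so it does not need to know the true center.

We run this procedure twice. The first pass works on the whole dataset and yields $O(1/w)$ coarse estimates, which we call anchors. Intersecting the slabs in the directions between one anchor and the others gives a region. At the right width, this region keeps almost all of a component and excludes almost all of the distant ones. Since there are only $O(1/w)$ slabs, separation $\varphi_t(1/w)$ is enough. The second pass works inside these regions, where the component has a larger share of the points.

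The difficulty is to bound the final list. Regions of different scales overlap, and a candidate that claims to be isolated has to pass only a weak tail test at its claimed accuracy. Two selected candidates may therefore share a constant fraction of their subsets, and the usual packing argument fails.

We use two different orders. Candidates are *selected* in order of their claimed error, which preserves accuracy. They are *counted* in order of their scale. A candidate of smaller scale is either far from the current one, and then shares very little with it, or it lies almost entirely in the current region. The size of that region limits the number of candidates of the second kind, and the tail test is calibrated to that size. So each selected candidate contributes mostly new mass.

For log-concave components, we grow the region around an anchor until tripling its width adds almost no points. A dilation inequality shows that this cannot happen before the region covers nearly the whole component.

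### 1.3 Related work

**Mixture models.** Pairwise separation conditions for general Gaussian and log-concave mixtures were studied with spectral methods in [KSV05, AM05], following [VW02]. Diakonikolas, Kane, Lee and Pittas [DKLP23] obtained the optimal condition for bounded covariance. We use two of their techniques. One is a grid of scales built from pairwise distances. The other is to test candidates by a convex program in increasing order of scale, discarding those near an accepted candidate. Their program bounds a Ky Fan norm of a second-moment matrix, and their analysis needs almost all points to belong to separated components.

Separation $k^\gamma$ was achieved in [HL18, KSS18, DKS18], and for all sub-Gaussian components in [DHPT24]. Of these, [DKS18] allows unequal scales, for spherical Gaussians. For identity-covariance Gaussians, $\sqrt{\log k}$ is the threshold separation for polynomial sample complexity [RV17], and it is nearly attained in polynomial time [LL22]. Algorithms that learn the covariances [BDH+20, IK22] need no scale parameter, but the exponent of $d$ in their running time is at least polynomial in $k$ or $1/w$.

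**List-decodable learning.** Efficient list-decodable mean estimation begins with [CSV17]. Shortening a list by tests along the directions between candidates is due to [DKS18], at a known scale. Isolating components with slabs before decoding them is due to [DBT+24], also at a known scale. Our candidate generator uses the minimum-norm pseudo-distributions and the conditioning step of [KKK19, RY20], with the moment constraints of [HL18, KSS18]. We give its proof because we need the exact exponent and running time. Moments of pairwise differences, which appear in Lemma 2.6, are used in [DKK+22].

### 1.4 Organization

Section 2 collects notation and basic facts. Section 3 states the algorithm and its deterministic guarantee. Sections 4 and 5 analyze the two subroutines, and Section 6 combines them. Section 7 treats log-concave components, and Section 8 proves the lower bounds.

## 2 Preliminaries

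### 2.1 Notation

Sets of points are multisets, and $\mu_S$ is the mean of $S$. We assume $d\ge2$. For $a\ne b$, let $v_{ab}=(b-a)/\|b-a\|$. For $z:T\to\mathbb R$, let $z(E)=\sum_{x\in E}z(x)$.

For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. For even $p$ we use the standard facts
$$(\xi+\zeta)^p\preceq2^{p-1}(\xi^p+\zeta^p),\qquad\langle v,x\rangle^p\preceq\|x\|^p\|v\|^p.\tag{1}$$
As is customary, we treat the semidefinite programs below as exactly solvable in polynomial time, and we do not track rounding errors.

Fix $t$ and write $\varphi=\varphi_t$. This function is nondecreasing and at least $1$. It satisfies $\varphi(\lambda q)\le\sqrt\lambda\,\varphi(q)$ for $\lambda\ge1$, and $\nu\varphi(1/\nu)$ is increasing in $\nu$. Set
$$m_0=\lceil wn\rceil,\qquad h=\lceil n/m_0\rceil\le 2/w,\qquad Q=100h,$$
$$r(\sigma,q)=2\sigma\varphi(q),\qquad R(\sigma)=r(\sigma,Q).$$
A set $S\subseteq T$ is *large* if $|S|\ge wn$. There are at most $h$ disjoint large sets. The *levels* are the numbers $2^\ell m_0\le n$ with $\ell\ge0$ an integer. The level of a large set $S$ is the level $m$ with $m\le|S|<2m$.

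### 2.2 Deterministic conditions and useful facts

**Definition 2.1 (Scale of a set).** The scale $\sigma(S)$ is the least $\sigma\ge0$ such that, as polynomials in $v$,
$$\frac1{|S|}\sum_{x\in S}\langle v,x-\mu_S\rangle^p\preceq(\sigma\sqrt p)^p\|v\|^p\qquad\text{for }p=2,4,\dots,t.$$

For $t=2$, this is $1/\sqrt2$ times the largest standard deviation of $S$ in any direction. Markov's inequality with the best $p$ gives the following.

**Fact 2.2.** *If $\sigma(S)\le\sigma$, $\|v\|=1$ and $q\ge1$, then at most $|S|/q$ points of $S$ have $|\langle v,x-\mu_S\rangle|>r(\sigma,q)$.*

The three lemmas below are proved in Appendix A.

**Lemma 2.3 (Grid of scales; cf. [DKLP23]).** *Let $G=\{2^{-j}\|x-x'\|:x,x'\in T,\ 0\le j\le\lceil\log_2(2\sqrt n)\rceil\}$. For every nonempty $S\subseteq T$, the set $G$ meets $[\sigma(S),2\sigma(S)]$.*

We write $\hat\sigma(S)$ for the least element of $G$ that is at least $\sigma(S)$, and $R_S=R(\hat\sigma(S))$.

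**Fact 2.4 ([DHPT24]).** *There is an absolute constant $C'$ such that every $s$-sub-Gaussian distribution with mean $\mu$ satisfies $\mathbb E\langle v,X-\mu\rangle^p\preceq(C's\sqrt p)^p\|v\|^p$ for all even $p$.*

**Lemma 2.5 (Scale of a sample).** *Let $S$ be an i.i.d. sample from an $s$-sub-Gaussian distribution with mean $\mu$, and let $\eta\in(0,1]$. With probability at least $1-3(2d)^t/(\eta^2|S|)$, we have $\sigma(S)\le C_0s$ and $\|\mu_S-\mu\|\le\eta s$, where $C_0$ is an absolute constant. For $t=2$, the same holds for every log-concave distribution whose covariance has operator norm at most $s^2$.*

**Lemma 2.6 (Estimation with few outliers).** *Given a nonempty set $B$ and $\nu\in(0,1/20]$, one can compute in time $\mathrm{poly}(|B|,d^t)$ a point $\hat\mu$ such that $\|\hat\mu-\mu_S\|\le40\,\sigma(S)\,\nu\varphi(1/\nu)$ for every $S$ with $|B\triangle S|\le\nu|S|$.*

## 3 Main algorithm and result

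A *proposal* is a tuple $(c,\sigma,m,\Omega,U)$. It consists of a center $c\in\mathbb R^d$, a scale $\sigma$, a level $m$, a nonempty region $\Omega\subseteq T$, and a set $U$ of at most $2h$ unit vectors. The subroutine Decode (Section 4) produces centers. The subroutine Prune (Section 5) turns a family of proposals into a short list of centers.

---

**Algorithm 1.** Input: $T$, $w$, $t$.

1. Compute the grid $G$ of Lemma 2.3.
2. *First pass.* For each $\sigma\in G$, each level $m$ and each $c\in\mathrm{Decode}(T,\sigma,m)$, form the proposal $(c,\sigma,m_0,T,\emptyset)$. Apply Prune to these proposals, and call its output $A$ the set of *anchors*.
3. For $a\in A$ and $\rho\ge0$, define $U_a=\{v_{ab}:b\in A\setminus\{a\}\}$ and
$$\Omega(a,\rho)=\{x\in T:|\langle u,x-a\rangle|\le\rho\text{ for all }u\in U_a\}.$$
4. *Second pass.* For each $a\in A$ and $\sigma\in G$, let $\Omega=\Omega(a,18R(\sigma))$. For each level $m$ and each $c\in\mathrm{Decode}(\Omega,\sigma,m)$, form the proposal $(c,\sigma,m,\Omega,U_a)$.
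5. Apply Prune to all second-pass proposals together, and return its output $L$.

---

**Theorem 3.1 (Main result, deterministic form).** *On every multiset $T$ of $n$ points, Algorithm 1 runs in time $\mathrm{poly}(n,d^t)$ and returns a list $L$ with $|L|\le3/w$ and the following property. Let $S,S_1,\dots,S_\ell$, with $\ell\ge0$, be any disjoint large subsets of $T$ such that*
$$\|\mu_S-\mu_{S_j}\|>2000\,(\sigma(S)+\sigma(S_j))\,\varphi(1/w)\qquad\text{for all }j.$$
*Then*
$$\mathrm{dist}(\mu_S,L)\le800\,\sigma(S)\,\varphi\!\left(\frac{n-\sum_j|S_j|}{|S|}\right).$$

*Proof of Theorem 1.2.* Apply Lemma 2.5 with $\eta=1$ to the $k\le1/w$ components. With probability at least $1-\delta$, all $i$ satisfy $\sigma(S_i)\le C_0s_i$ and $\|\mu_{S_i}-\mu_i\|\le s_i$. Fix $i$. If $C\ge2000C_0+1$, Theorem 3.1 applies to $S=S_i$ and the samples of the other components that are not neighbors of $i$. The argument of $\varphi$ in its conclusion is then $1/\alpha_i$. ∎

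## 4 Candidate generation via semidefinite programming

The subroutine $\mathrm{Decode}(\Omega,\sigma,m)$ returns nothing if $|\Omega|<m/2$. Otherwise, for each even $p\le t$, it sets
$$m'=\lceil m/2\rceil,\qquad M=2m(\sigma\sqrt p)^p,$$
and solves the following program.

The unknown is a linear functional $\tilde{\mathbb E}$ on polynomials in $(b_x)_{x\in\Omega}$ and $y\in\mathbb R^d$, of degree at most $2$ in $b$ and at most $2p$ in $y$. The program minimizes $\sum_x(\tilde{\mathbb E}b_x)^2$ subject to:

- **(D1)** $\tilde{\mathbb E}1=1$ and $\sum_x\tilde{\mathbb E}b_x=m'$. On each monomial, $\tilde{\mathbb E}$ has absolute value at most $(1+\max_{x\in T}\|x\|)^{2p}$.
- **(D2)** $\tilde{\mathbb E}f^2\ge0$ for every $f$ of degree at most $1$ in $b$ and at most $p$ in $y$.
- **(D3)** $\tilde{\mathbb E}[b_xb_{x'}g^2]\ge0$ and $\tilde{\mathbb E}[b_x(1-b_{x'})g^2]\ge0$ for all $x,x'\in\Omega$ and all $g(y)$ of degree at most $p$.
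- **(D4)** For each $x\in\Omega$, the following polynomial in $u\in\mathbb R^d$ is a sum of squares:
$$\tilde{\mathbb E}\Big[b_x\Big(M\|y-u\|^p-\sum_{x'\in\Omega}b_{x'}\langle y-u,x'-y\rangle^p\Big)\Big].$$

This is a semidefinite program of size $\mathrm{poly}(n,d^t)$ with a compact feasible set. If it is feasible, Decode outputs $c_x=\tilde{\mathbb E}[b_xy]/\tilde{\mathbb E}b_x$ for every $x$ with $\tilde{\mathbb E}b_x>0$.

**Lemma 4.1.** *Let $S$ be a large set of level $m$, with $\sigma(S)\le\sigma$ and $|S\cap\Omega|\ge m/2$. Then $\mathrm{Decode}(\Omega,\sigma,m)$ contains a point within $r(\sigma,8|\Omega|/m)$ of $\mu_S$.*

*Proof.* Write $\mu=\mu_S$, and let $p$ attain the minimum in $\varphi(8|\Omega|/m)$. Choose $S'\subseteq S\cap\Omega$ of size $m'$. Since $|S|<2m$,
$$\sum_{x\in S'}\langle v,x-\mu\rangle^p\preceq M\|v\|^p.\tag{2}$$
Hence evaluation at $b=\mathbf 1_{S'}$ and $y=\mu$ is a feasible functional.

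Let $\tilde{\mathbb E}$ be optimal, and put $z_x=\tilde{\mathbb E}b_x$ and $\beta=\sum_{x\in S'}b_x$. The vector $z$ has minimum norm in a convex set containing $\mathbf 1_{S'}$. Therefore
$$\tilde{\mathbb E}\beta=\langle z,\mathbf 1_{S'}\rangle\ge\|z\|^2\ge m'^2/|\Omega|.\tag{3}$$

Let $D=\|y-\mu\|^p$. For each $x'$ we have $\|y-\mu\|^2=\langle y-\mu,y-x'\rangle+\langle y-\mu,x'-\mu\rangle$, so (1) gives
$$D^2\preceq2^{p-1}\big(\langle y-\mu,x'-y\rangle^p+\langle y-\mu,x'-\mu\rangle^p\big).$$
Multiply by $b_xb_{x'}$ and sum over $x'\in S'$. By (D3), we may extend the first sum to $\Omega$ and drop $b_{x'}$ from the second:
$$\tilde{\mathbb E}[b_x\beta D^2]\le2^{p-1}\Big(\sum_{x'\in\Omega}\tilde{\mathbb E}\big[b_xb_{x'}\langle y-\mu,x'-y\rangle^p\big]+\sum_{x'\in S'}\tilde{\mathbb E}\big[b_x\langle y-\mu,x'-\mu\rangle^p\big]\Big).$$
The first sum is at most $M\,\tilde{\mathbb E}[b_xD]$, by (D4) at $u=\mu$. So is the second, by (2) with $v=y-\mu$, because (D3) implies $\tilde{\mathbb E}[b_xg^2]\ge0$. Summing over $x\in S'$ and using (D2), we get
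$$(\tilde{\mathbb E}[\beta D])^2\le\tilde{\mathbb E}[\beta^2D^2]\le2^pM\,\tilde{\mathbb E}[\beta D].$$
Thus $\tilde{\mathbb E}[\beta D]\le2^pM$. All the numbers $z_x$ and $\tilde{\mathbb E}[b_xD]$ are nonnegative. So by (3), some $x\in S'$ with $z_x>0$ satisfies
$$\frac{\tilde{\mathbb E}[b_xD]}{z_x}\le\frac{2^pM|\Omega|}{m'^2}\le(2\sigma\sqrt p)^p\,\frac{8|\Omega|}m.$$

It remains to show that the left side is at least $\|c_x-\mu\|^p$. The functional $E_x[g]=\tilde{\mathbb E}[b_xg]/z_x$ is nonnegative on squares, and $E_x1=1$. With $H=\|y-\mu\|^2$ and $\tau=E_xH$, this gives $\tau\ge\|c_x-\mu\|^2$. For $j=p/2$, the polynomial
$$H^j-\tau^j-j\tau^{j-1}(H-\tau)=(H-\tau)^2\sum_{i=0}^{j-2}(i+1)\tau^iH^{j-2-i}$$
is a sum of squares. Hence $E_xD\ge\tau^j\ge\|c_x-\mu\|^p$. ∎

## 5 Candidate pruning via linear programming

Consider any finite family of proposals. Let $V$ consist of all vectors in their sets $U$, together with $v_{cc'}$ for all pairs of distinct centers. For a proposal $(c,\sigma,m,\Omega,U)$, define
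$$q=100\lceil|\Omega|/m\rceil\le Q,\qquad r=r(\sigma,q),\qquad R=R(\sigma)\ge r.$$
We call $r$ its *radius*. The proposal is *valid* if two conditions hold.

- **(V1)** Every $x\in T$ with $|\langle u,x-c\rangle|\le6R$ for all $u\in U$ lies in $\Omega$.
- **(V2)** There is a *witness* $z:T\to[0,1]$ with $z(T)=m$ and
$$z\big(\{x:|\langle v,x-c\rangle|>2r(\sigma,q')\}\big)\le m/q'\qquad\text{for all }v\in V\text{ and all integers }q'\in[q,Q].$$

Condition (V2) is a linear program of polynomial size.

---

**Algorithm 2 (Prune).** Examine the valid proposals in increasing order of radius. Accept a proposal of radius $r$ if its center is at distance more than $10r$ from every center accepted so far. Return the accepted centers.

---

Any two accepted proposals satisfy
$$\|c-c'\|>10\max(r,r').\tag{4}$$

**Lemma 5.1 (Good proposals are served).** *Suppose that a proposal satisfies (V1), and that some $S\subseteq T$ has $|S|\ge m$, $\sigma(S)\le\sigma$ and $\|c-\mu_S\|\le r$. Then the proposal is valid. Once it has been examined, some accepted center is within $10r$ of $c$, and hence within $11r$ of $\mu_S$.*

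*Proof.* Take $z=(m/|S|)\mathbf 1_S$. For $q'\ge q$, a point with $|\langle v,x-c\rangle|>2r(\sigma,q')$ has $|\langle v,x-\mu_S\rangle|>r(\sigma,q')$. So (V2) follows from Fact 2.2. The last claim is the acceptance rule. ∎

The next lemma bounds the list size. It assumes nothing about the data or the proposals.

**Lemma 5.2 (Packing).** *Fix a level $m$, and let $z_1,z_2,\dots$ be witnesses of the accepted proposals of level $m$. There are functions $0\le f_j\le z_j$ with $f_j(T)\ge0.9m$ and $\sum_jf_j\le1$ pointwise. Consequently, Prune accepts at most $n/(0.9m)$ proposals of level $m$, and at most $3/w$ in total.*

*Proof.* Number these proposals so that $\sigma_1\le\sigma_2\le\cdots$. Set $f_1=z_1$ and $f_j=(z_j-\max_{i<j}z_i)_+$. Then $\sum_jf_j=\max_jz_j\le1$, and
$$f_j(T)\ge m-\sum_{i<j}o_{ij},\qquad\text{where }o_{ij}=\sum_{x\in T}\min(z_i(x),z_j(x)).$$
We prove $f_j(T)\ge0.9m$ by induction on $j$. Call $i<j$ *far* if $\|c_i-c_j\|>4R_j$, and *near* otherwise. Write $v=v_{c_ic_j}$, and note that $R_i\le R_j$.

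*Far indices.* Every point satisfies $|\langle v,x-c_i\rangle|>2R_i$ or $|\langle v,x-c_j\rangle|>2R_j$. By (V2) with $q'=Q$, we get $o_{ij}\le2m/Q$. By induction, there are at most $n/(0.9m)\le h/0.9$ indices $i<j$. So the far indices contribute at most $m/45$.

*The number of near indices.* Let $i$ be near. By (V2), the points with $|\langle u,x-c_i\rangle|>2R_i$ for some $u\in U_j$ have $z_i$-mass at most $2hm/Q=0.02m$. Every other point has $|\langle u,x-c_j\rangle|\le6R_j$ for all $u\in U_j$, so it lies in $\Omega_j$ by (V1). Hence $f_i(\Omega_j)\ge0.88m$. The number of near indices is therefore at most $|\Omega_j|/(0.88m)\le q_j/88$.

*The overlap with a near index.* Let $r^*=\max(r_i,r_j)$ and $q^*=\max(q_i,q_j)$. Since $\sigma_i\le\sigma_j$, we have $r(\sigma_i,q^*)\le r^*$. So (V2) gives
$$z_i(\{x:|\langle v,x-c_i\rangle|>2r^*\})\le\frac m{q^*}\le\frac m{q_j},\qquad z_j(\{x:|\langle v,x-c_j\rangle|>2r^*\})\le\frac m{q_j}.$$
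By (4), these two sets cover $T$. Thus $o_{ij}\le2m/q_j$, and the near indices contribute at most $m/44$.

Since $1/45+1/44<0.1$, the induction is complete. Summing $n/(0.9m)$ over the levels gives at most $2n/(0.9m_0)\le3/w$. ∎

We also need to know that a witness puts little mass on a distant set.

**Lemma 5.3.** *Let $z$ be a witness of a valid proposal $(c,\sigma,m,\Omega,U)$, and let $q'\in[q,Q]$ be an integer. Suppose that $\sigma(S)\le\sigma'$, and that some proposal in the family has a center $c'$ with $\|c'-\mu_S\|\le r(\sigma',q')$. If $\|c-c'\|>2r(\sigma,q')+2r(\sigma',q')$, then $z(S)\le(m+|S|)/q'$.*

*Proof.* Let $v=v_{cc'}\in V$. Every point satisfies $|\langle v,x-c\rangle|>2r(\sigma,q')$ or $|\langle v,x-\mu_S\rangle|>r(\sigma',q')$. Apply (V2) to points of the first kind and Fact 2.2 to those of the second. ∎

## 6 Overall analysis of Algorithm 1

### 6.1 Anchors and regions

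**Lemma 6.1 (Anchors).** *The set $A$ has the following properties.*

1. $|A|\le n/(0.9m_0)\le\min(2h,2/w)$.
2. *Every large set $S$ has an anchor within $11R_S$ of $\mu_S$.*
3. *If disjoint large sets $S_1,\dots,S_k$ cover all but $wn/2$ points of $T$, then every anchor is within $11R_{S_j}$ of $\mu_{S_j}$ for some $j$.*

*Proof.* All first-pass proposals have level $m_0$, so part 1 follows from Lemma 5.2. They also have $q=Q$ and $r=R$.

For a large set $S$, Lemma 4.1 gives a first-pass proposal of scale $\hat\sigma(S)$ whose center $c_S$ is within $R_S$ of $\mu_S$. Condition (V1) is trivial for $\Omega=T$. So Lemma 5.1 gives part 2.

For part 3, let an anchor $a$ have radius $R$ and witness $z$. Suppose that $\|a-c_{S_j}\|>2R+2R_{S_j}$ for all $j$. Then Lemma 5.3 gives
$$m_0=z(T)\le wn/2+(km_0+n)/Q\le0.52m_0,$$
a contradiction. So $\|a-c_{S_j}\|\le2R+2R_{S_j}$ for some $j$.

If $R>2R_{S_j}$, the proposal of $S_j$ was examined before that of $a$. By Lemma 5.1, an earlier accepted center then lies within $2R+12R_{S_j}<10R$ of $a$, and $a$ would have been rejected. Hence $R\le2R_{S_j}$, which gives $\|a-\mu_{S_j}\|\le7R_{S_j}$. ∎

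Part 1 shows that $|U_a|\le2h$, as proposals require. For $\eta\in(0,1]$, write $R_{S,\eta}=r(\hat\sigma(S),Q/\eta)\ge R_S$.

**Lemma 6.2 (Regions).** *Let $S$ be large, let $a\in A$, and put $e=\|a-\mu_S\|$.*

1. *If $\rho\ge e+R_{S,\eta}$, then $|S\setminus\Omega(a,\rho)|\le0.02\eta|S|$.*
2. *If $S'$ is large and $\|\mu_S-\mu_{S'}\|>\rho+e+23R_{S',\eta}$, then $|S'\cap\Omega(a,\rho)|\le\eta|S'|/Q$. Hence disjoint sets of this kind have at most $0.01\eta m_0$ points in $\Omega(a,\rho)$ altogether.*

*Proof.* Part 1 follows from Fact 2.2 with $q=Q/\eta$ and a union bound over $U_a$.

For part 2, take an anchor $b$ within $11R_{S'}$ of $\mu_{S'}$. Then $b\ne a$, and
$$\langle v_{ab},\mu_{S'}-a\rangle\ge\|b-a\|-11R_{S'}\ge\|\mu_S-\mu_{S'}\|-e-22R_{S'}>\rho+R_{S',\eta}.$$
So every $x\in\Omega(a,\rho)$ has $\langle v_{ab},\mu_{S'}-x\rangle>R_{S',\eta}$, and Fact 2.2 applies. The last claim uses $n/Q\le0.01m_0$. ∎

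### 6.2 Proof of Theorem 3.1

There are polynomially many proposals and programs, which gives the running time. The list size follows from Lemma 5.2.

Let $S,S_1,\dots,S_\ell$ be as in the theorem, and put $N=n-\sum_j|S_j|\ge|S|$. Let $m$ be the level of $S$, let $\sigma=\hat\sigma(S)$, and let $R=R_S$. Take an anchor $a$ within $11R$ of $\mu_S$, and set $\Omega=\Omega(a,18R)$. We use Lemma 6.2 with $\eta=1$.

By its first part, $|S\cap\Omega|\ge0.98|S|\ge m/2$. So Lemma 4.1 gives a second-pass proposal $(c,\sigma,m,\Omega,U_a)$ with
$$\|c-\mu_S\|\le r\le R.\tag{5}$$
Since $\|c-a\|\le12R$, this proposal satisfies (V1). By Lemma 5.1, $\mathrm{dist}(\mu_S,L)\le11r$.

It remains to bound $r$. Every large set $S'$ has
$$R_{S'}\le4\sigma(S')\varphi(200/w)\le57\,\sigma(S')\varphi(1/w).$$
So the hypothesis implies $\|\mu_S-\mu_{S_j}\|>29(R_S+R_{S_j})$ for all $j$. The second part of Lemma 6.2 now gives $|\Omega|\le N+0.01m_0\le1.01N$. As $m>|S|/2$, we get $q\le302N/|S|$. Therefore
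$$11r\le44\,\sigma(S)\sqrt{302}\;\varphi(N/|S|)\le800\,\sigma(S)\varphi(N/|S|).\qquad∎$$

### 6.3 Proof of Theorem 1.3

Condition on the event of Lemma 2.5 for all components, taking $\eta=1$ for the first assertion. Run Algorithm 1 with $G=\{\sigma\}$, where $\sigma=C_0s$, and write $R=R(\sigma)$. Sections 6.1 and 6.2 apply to the sets $S_i$ with $\hat\sigma(S_i)=\sigma$, and they give the claimed error. For large $C$, the means $\mu_{S_i}$ are more than $10R$ apart.

**List size.** Consider an accepted second-pass proposal $(c,\sigma,m,\Omega,U)$, with witness $z$ and the function $f$ from Lemma 5.2. At level $m$, at most $\epsilon n/(0.3m)$ accepted proposals have $f(O)\ge0.3m$. Over all levels, this is at most $7\epsilon/w$ proposals.

We claim that every other accepted proposal has $\|c-\mu_{S_i}\|\le5r$ for some $i$. By (4), no two of them can share an index $i$, so there are at most $k$.

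Such a proposal has $z(\bigcup_jS_j)\ge0.6m$. By (5), each $S_j$ has a proposal whose center $c_j$ is within $R$ of $\mu_{S_j}$. By Lemma 5.3, the sets with $\|c-c_j\|>4R$ have total $z$-mass at most $(km+n)/Q\le0.02m$. Any other set has its mean within $5R$ of $c$. So there is exactly one other set $S_i$, and $z(S_i)\ge0.58m$.

By Fact 2.2 and (V1), $|S_i\cap\Omega|\ge0.98|S_i|$. This implies $|S_i|\le qm/98$. The level $m_i$ of $S_i$ exceeds $|S_i|/2\ge0.29m$, so $8|\Omega|/m_i\le q$. By Lemma 4.1, the call $\mathrm{Decode}(\Omega,\sigma,m_i)$ produced a center $c'$ within $r$ of $\mu_{S_i}$. If $\|c-c'\|>4r$, Lemma 5.3 would give $z(S_i)\le(m+|S_i|)/q\le0.03m$, which is false. This proves the claim.

**Higher accuracy.** Let $R_\eta=r(\sigma,Q/\eta)$ and $g(\nu)=40\sigma\nu\varphi(1/\nu)$. We process each $c\in L$ as follows.

1. Let $a$ be the anchor nearest to $c$, and let $B=\Omega(a,34R_\eta)$. Skip $c$ if $B$ is empty.
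2. For each $\nu=2^{-j}/20\ge\eta$, with $j\ge0$ an integer, compute $\hat\mu_\nu$ from $B$ by Lemma 2.6.
3. Take the smallest $\nu$ such that $\|\hat\mu_\nu-\hat\mu_{\nu'}\|\le2g(\nu')$ for all larger $\nu'$. Replace $c$ by $\hat\mu_\nu$ if $\|c-\hat\mu_\nu\|\le C_1\sigma$, where $C_1$ is a large absolute constant.

Each entry moves by $O(s)$, so the first guarantee is preserved.

Let $\epsilon\le\kappa w_i$, and let $c$ be the entry found for $S_i$ in Section 6.2. It is within $\min(11R,O(\sigma))$ of $\mu_{S_i}$, so $\|a-\mu_{S_i}\|\le33R$. The empirical means are now more than $90R_\eta$ apart. Hence Lemma 6.2 gives $|B\triangle S_i|\le\nu_i|S_i|$.

The smallest grid value $\nu^*\ge\nu_i$ passes the test in step 3. So the chosen estimate is within $3g(\nu^*)\le6g(\nu_i)$ of $\mu_{S_i}$. In particular it is within $C_1\sigma$ of $c$, and it replaces $c$. Finally, $\|\mu_{S_i}-\mu_i\|\le\eta s$. ∎

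## 7 Clustering under log-concavity

We use the following dilation inequality.

**Fact 7.1 ([LS93, Gué99]).** *If $X$ is a log-concave random vector, $F$ is a seminorm and $\rho\ge0$, then $\Pr[F(X)>3\rho]\le\Pr[F(X)>\rho]^2$.*

The vector $X$ need not be centered. The fact is usually stated for norms and $\rho>0$. The form above follows by applying that statement to $F+\tau\|\cdot\|$ and $\rho+\sqrt\tau$, and letting $\tau\to0$.

---

**Algorithm 3.** Input: $T,w,t,\eta,\bar\epsilon$. Let $J=\bar\epsilon n+\eta m_0$.

1. Compute the anchors $A$ as in Algorithm 1.
2. For $a\in A$, let $N_a(\rho)=|\Omega(a,\rho)|$. Call $\rho$ a *plateau* if
$$N_a(\rho)\ge10J\qquad\text{and}\qquad N_a(3\rho)\le(1+\eta)N_a(\rho)+J.$$
If there is a plateau, let $B_a=\Omega(a,\rho)$ for the smallest one.
3. If $\bar\epsilon\le\kappa w$, go through the sets $B_a$ and discard each one that shares more than $2J$ points with a set already kept. Then remove from the kept sets all points that lie in two of them.
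4. For each remaining nonempty set $B$, let $\hat\nu=11(\eta+2\bar\epsilon n/|B|)$. If $\hat\nu\le1/20$, output $B$ together with the estimate of Lemma 2.6 for $\hat\nu$.

---

The functions $N_a(\rho)$ and $N_a(3\rho)$ are right-continuous and have at most $n$ jumps each. So the smallest plateau is well defined and easy to find.

*Proof of Theorem 1.4.* The bound on the number of pairs follows from Lemma 6.1.

Write $n_i=|S_i|$. Intersections of $4h$ halfspaces have VC dimension $O(dh\log 2h)$. So for the stated $n$, with probability at least $1-\delta$, the conclusion of Lemma 2.5 holds for every $i$, and every such intersection $K$ satisfies
$$\big||S_i\cap K|-n_iP_i(K)\big|\le0.1\eta m_0\qquad\text{for all }i.\tag{6}$$
Condition on this event. For large $C$, we have $\|\mu_{S_i}-\mu_{S_j}\|>47(R_{S_i,\eta}+R_{S_j,\eta})$ for all $i\ne j$.

**A plateau exists.** Fix $i$ with $\bar\epsilon\le\kappa w_i$, so that $J\le\nu_in_i$ and $\nu_i\le2\kappa$. Let $a$ be any anchor within $11R_{S_i}$ of $\mu_{S_i}$. One exists by Lemma 6.1. Put $\rho^*=12R_{S_i,\eta}$. Lemma 6.2 gives
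$$|S_i\setminus\Omega(a,\rho^*)|\le0.02\eta n_i,\qquad|\Omega(a,3\rho^*)\setminus S_i|\le\epsilon n+0.01\eta m_0.\tag{7}$$
Thus $N_a(\rho^*)\ge(1-0.02\eta)n_i\ge10J$, and $N_a(3\rho^*)\le n_i+J\le(1+\eta)N_a(\rho^*)+J$. So $\rho^*$ is a plateau.

**The first plateau covers the component.** Define
$$\theta(\rho)=\Pr_{X\sim P_i}\big[|\langle u,X-a\rangle|\le\rho\text{ for all }u\in U_a\big].$$
By (6) and (7), $|N_a(\rho)-n_i\theta(\rho)|\le J$ for all $\rho\le3\rho^*$.

Let $\rho\le\rho^*$ be the smallest plateau, and write $\theta=\theta(\rho)$. Then $n_i\theta\ge9J$. Fact 7.1, applied to $X-a$, gives $\theta(3\rho)-\theta\ge\theta(1-\theta)$. Hence
$$n_i\theta(1-\theta)\le N_a(3\rho)-N_a(\rho)+2J\le\eta N_a(\rho)+3J\le\eta n_i\theta+4J.$$
Dividing by $n_i\theta$, we obtain $1-\theta\le\eta+4J/(n_i\theta)$. The right side is at most $\eta+4/9\le1/2$, so $\theta\ge1/2$. Substituting this back gives $1-\theta\le\eta+8J/n_i$. With (6) and (7), we conclude that
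$$|S_i\setminus B_a|\le1.1\eta n_i+8J,\qquad|B_a\setminus S_i|\le J,\qquad|B_a\triangle S_i|\le10.1\,\nu_in_i.\tag{8}$$

**Exactly $k$ sets.** Suppose $\bar\epsilon\le\kappa w$. By Lemma 6.1(3), every anchor satisfies (8) for some $i$, and every $i$ occurs. Two sets that belong to the same component share at least $(1-21\nu_i)n_i>2J$ points. Two sets that belong to different components share at most $2J$ points. So step 3 keeps exactly one set per component.

By Lemma 6.2(2), a kept set of another component contains at most $\eta n_i/Q$ points of $S_i$. Removing shared points therefore loses at most $k\eta n_i/Q\le0.01\eta n_i$ points of $S_i$. Whether or not step 3 is run, the set $B$ for component $i$ satisfies $|B\triangle S_i|\le11\nu_in_i$.

**The estimates.** This bound gives $0.97n_i\le|B|\le2n_i$. Hence $11\nu_i\le\hat\nu\le23\nu_i\le1/20$. By Lemma 2.6, the estimate is within $O(s_i\nu_i\varphi(1/\nu_i))$ of $\mu_{S_i}$, and $\|\mu_{S_i}-\mu_i\|\le\eta s_i$. ∎

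## 8 Optimality of the main result

One construction shows that neither the error nor the separation in Theorem 3.1 can be improved.

**Proposition 8.1.** *Let $t$ and $k$ be even, let $\ell\ge2$, and put $s=\sqrt{2e}/\varphi_t(k)$. There is a dataset with $\ell$ partitions into $k$ equal parts such that each part has scale at most $s$, and the $k\ell$ means of the parts are pairwise more than $0.6\,s\,\varphi_t(k)$ apart.*

*Proof.* Let $T$ consist of all vectors $(x_1,\dots,x_\ell)$ in which each block $x_j\in\mathbb R^{k/2}$ is a signed standard basis vector. The $j$-th partition is by the value of $x_j$. The means of the parts are distinct signed basis vectors of $\mathbb R^{k\ell/2}$. So their distances are at least $\sqrt2=s\varphi_t(k)/\sqrt e>0.6\,s\varphi_t(k)$.

Within a part, one block is constant and the others are independent and symmetric. Let $p\le t$ be even. We have $s^p\ge(2e/p)^{p/2}/k$, and $(p-1)!!\ge(p/e)^{p/2}$ by Stirling's formula. So a nonconstant block satisfies
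$$\mathbb E\langle v_j,x_j\rangle^p=\frac2k\sum_iv_{j,i}^p\ \le\ s^p(p-1)!!\,\|v_j\|^p,$$
coefficient by coefficient, as polynomials in the squares $v_{j,i}^2$. The right side is the corresponding moment of $\mathcal N(0,s^2I)$.

Expand $\mathbb E\langle v,x-\mu_S\rangle^p$ over the blocks. Terms with an odd power vanish, and the remaining terms are bounded coefficientwise by their Gaussian counterparts. Hence
$$\mathbb E\langle v,x-\mu_S\rangle^p\preceq s^p(p-1)!!\,\|v\|^p\preceq(s\sqrt p)^p\|v\|^p.\qquad∎$$

**Error.** Take $w=1/k$. Any list with fewer than $k\ell$ points misses the mean of some part by more than $0.3\,s\varphi_t(k)$, and $\ell$ is arbitrary. So no list of dimension-independent size improves the error in Theorem 3.1 by more than a constant factor.

**Separation.** Each partition is an outlier-free mixture whose parts are separated by more than $0.3(\sigma(S)+\sigma(S'))\varphi_t(1/w)$. If Theorem 3.1 held with $0.3$ in place of $2000$, it would give error $O(s)$ for every part. This is impossible for large $k$.

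**List size.** Take $k$ groups that are very far apart, each consisting of $k$ distinct atoms of weight $w=1/k^2$. Choose any atom. The data can be read as $k$ separated components, namely that atom and the other $k-1$ groups, together with an outlier fraction $\epsilon<1/k$. The atom has scale $0$, so the list must contain it. Hence the list needs $1/w$ points, although $k+\epsilon/w\le2/\sqrt w$ in each of these readings.

## Appendix A: Omitted proofs from Section 2

*Proof of Lemma 2.3.* Let $\Delta$ be the diameter of $S$. By (1), $\sigma(S)\le\Delta$. The variance of $S$ along a diameter is at least $\Delta^2/(2n)$, so $\sigma(S)\ge\Delta/(2\sqrt n)$. The grid contains $\Delta,\Delta/2,\Delta/4,\dots$ down to this lower bound. ∎

*Proof of Lemma 2.5.* For even $p\le t$, let $E_p$ be the empirical $p$-th moment tensor about $\mu$ minus the true one. By Minkowski's inequality over the coordinates,
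$$\mathbb E\|E_p\|_F^2\le\frac{\mathbb E\|X-\mu\|^{2p}}{|S|}\le\frac{(2pds^2)^p}{|S|}.$$
So $\|E_p\|_F\le(s\sqrt p)^p$, except with probability $(2d)^p/|S|$. Likewise $\|\mu_S-\mu\|\le\eta s$, except with probability $2d/(\eta^2|S|)$. These probabilities sum to at most $3(2d)^t/(\eta^2|S|)$.

Viewing $E_p$ as a symmetric matrix acting on $v^{\otimes p/2}$ shows that $\langle E_p,v^{\otimes p}\rangle\preceq\|E_p\|_F\|v\|^p$. Fact 2.4 and (1) now give
$$\frac1{|S|}\sum_{x\in S}\langle v,x-\mu_S\rangle^p\preceq2^{p-1}\big((C's\sqrt p)^p+(s\sqrt p)^p+s^p\big)\|v\|^p.$$
Hence $\sigma(S)=O(s)$.

For $t=2$, Fact 2.4 is not needed, because nonnegative quadratic forms are sums of squares. The argument then uses only moments of order at most four. For a log-concave distribution, the fourth central moment in each direction is $O(s^4)$. Increasing the threshold for $\|E_2\|_F$ by a constant factor gives the same conclusion. ∎

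*Proof of Lemma 2.6.* Let $p$ attain the minimum in $\varphi(1/\nu)$. Minimize $\lambda$ over $z\in[0,1]^B$ and $Z\in[0,1]^{B\times B}$ subject to
$$\sum_x(1-z_x)\le2\nu|B|,\qquad Z_{xx'}\ge z_x+z_{x'}-1,\qquad\sum_{x,x'}Z_{xx'}\langle v,x-x'\rangle^p\preceq\lambda\|v\|^p.$$
Output the mean of $S'=\{x:z_x\ge2/3\}$.

Let $S$ be as in the lemma, and put $b=\sigma(S)\sqrt p$. The choice $z=\mathbf 1_{S\cap B}$ and $Z=zz^\top$, together with (1), shows that the optimum satisfies $\lambda\le(2b)^p|S|^2$.

The first constraint gives $|B\setminus S'|\le6\nu|B|$. Hence
$$|S\setminus S'|\le8\nu|S|,\qquad|S'|\ge0.6|S|,\qquad|S'\setminus S|\le2\nu|S'|.$$
We have $Z_{xx'}\ge1/3$ on $S'\times S'$. So by Jensen's inequality, the $p$-th central moment of $S'$ in every direction is at most $3\lambda/|S'|^2\le(6b)^p$.

Suppose that a set has $p$-th central moment at most $b_1^p$ in every direction. By Hölder's inequality, deleting a fraction $\nu_1\le1/2$ of it moves its mean by at most $2b_1\nu_1^{1-1/p}$. Comparing both $S$ and $S'$ with $S\cap S'$ gives
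$$\|\mu_{S'}-\mu_S\|\le2b(8\nu)^{1-1/p}+12b(2\nu)^{1-1/p}\le40\,\sigma(S)\,\nu\varphi(1/\nu).\qquad∎$$
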